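\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Near-Optimal Private Learning of Large Margin Gaussian Classifiers in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A Gaussian classifier with $C$ classes in $d$ dimensions has about $Cd^2$ parameters, and its covariances can be badly conditioned. Existing efficient private learners pay either for the number of parameters or polynomially for the conditioning. We show that a margin in Mahalanobis distance removes both costs. If every instance is closer to its own class than to any other by a factor $1+\gamma$, then an $(\epsilon,\delta)$-differentially private algorithm reaches error $\alpha$ in polynomial time from $\tilde O(Cd/(\gamma^2\alpha\epsilon))$ examples. The data distribution is otherwise arbitrary, and the conditioning enters only through logarithms. The output combines the votes of polylogarithmically many Gaussian classifiers. A lower bound shows that this sample size is optimal up to logarithmic factors whenever $\gamma\ge d^{-1/2}$, even among inefficient algorithms.
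\end{abstract}

\section{Introduction}

Classifiers for speech or medical data are trained on records that belong to individuals, and a published classifier can reveal these records. Differential privacy~\cite{DMNS} limits such disclosure at the price of additional training data. For a given family of classifiers, we would like to know the smallest possible price and whether an efficient algorithm attains it.

Pathak and Raj~\cite{PR} studied this question for the large margin multi-class Gaussian classifiers of Sha and Saul~\cite{SS}. They proposed perturbing the training objective and stated an excess risk bound that grows as $Cd^4$. They expected that the margin should allow much better bounds. Dimension-free bounds are now known for margins measured in a fixed Euclidean norm. A Gaussian classifier, however, learns its own norms. Its natural margin is a ratio of Mahalanobis distances, which can be large when the Euclidean margin is tiny. We could first learn good coordinates, but privately estimating even one covariance to constant spectral accuracy takes about $d^{3/2}$ examples~\cite{Nar}.

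In this paper, we give a polynomial time private learner that uses
\[
\tilde O\left(\frac{Cd}{\gamma^2\alpha\epsilon}\right)
\]
examples under a relative margin $\gamma$ (Theorem~\ref{thm:main}), and we prove a matching lower bound (Theorem~\ref{thm:lower}). For fixed $C$ and $\gamma$, this is about the square root of the number of parameters. The learner solves semidefinite optimization problems in coordinates that are never released. A few records can have great influence on any one solution. We therefore average many solutions and keep a secret account of the total influence of each record. The main technical point is that these accounts are stable enough to act on without violating privacy.

\section{Differential Privacy}

Two datasets are \emph{adjacent} if one is obtained from the other by substituting a single example.

\begin{definition}
A randomized algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if, for all adjacent $S,S'$ and all events $O$,
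\[ \Pr[\mathcal M(S)\in O]\le e^\epsilon\Pr[\mathcal M(S')\in O]+\delta. \]
\end{definition}

This must hold for all datasets. Margin assumptions are used only to bound the error.

\subsection{Related Work}

The method of~\cite{PR} extends the objective perturbation of Chaudhuri and Monteleoni~\cite{CM}. Its analysis treats the Huber loss as strongly convex, which it is not, and we do not rely on its results.

Two later lines of work give efficient algorithms for quadratic rules, viewed as linear rules in $xx^T$. Nguyen, \emph{et al.}~\cite{NUZ} learn halfspaces of Euclidean margin $\rho$ from $\tilde O(1/(\rho^2\alpha\epsilon))$ examples. In our setting this gives $\tilde O(Cd\kappa^2/(\gamma^2\alpha\epsilon))$, where $\kappa$ is the conditioning parameter defined below. Private linear programming~\cite{KMMST,ENNV} depends only logarithmically on $\kappa$. For $D$ variables, Ene, \emph{et al.}~\cite{ENNV} violate $\tilde O(D^2/\epsilon)$ constraints; see~\cite{Resc,CZ} for further work, including on symmetric cones. No guarantee for general programs can be sublinear in $D$, and here $D$ is of order $Cd^2$. Given exponential time, one could instead project each class to low rank at random and run the exponential mechanism on a net. The difficulty is to reach a linear dependence on $d$ efficiently.

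The closest techniques are those of Brown, \emph{et al.}~\cite{BHS,ISSP}. They remove points of high leverage and use noise shaped by a secret covariance to estimate means and least squares fits from $\tilde O(d)$ examples. Their accuracy guarantees assume that the data has no influential outliers, which we cannot assume.

We borrow several other ideas. Releasing Gaussian samples in place of their covariance comes from~\cite{BBDS,AKTVZ}. Feldman and Zrnic~\cite{FZ} discard a record when its privacy budget is spent. Their accounts depend only on the record and on released values, whereas ours depend on the whole dataset. Our secret decisions satisfy a form of joint privacy~\cite{KPRU}, and we charge only for tests that fire, as in~\cite{GLMRT,CL}. The entropy regularizer is that of~\cite{TRW}, the halving of weights resembles Chubanov's rescaling~\cite{Chu}, and our control of leverage adapts the contraction argument for Lewis weights~\cite{CP}.

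\section{Large Margin Gaussian Classifiers}

We use the parametrization of~\cite{SS}. A unit coordinate is appended to each instance, so that $x\in\mR^{d+1}$. The centroid, inverse covariance and offset of class $c$ are collected in a positive semidefinite matrix $\Phi_c$, and $x$ is assigned to the class minimizing $x^T\Phi_cx$.

\begin{definition}\label{def:margin}
Let $0<\gamma\le1\le\kappa$. A distribution of labeled examples $(x,y)$ has \emph{margin $(\gamma,\kappa)$} if there are matrices $0\preceq\Phi_c\preceq I$ such that, almost surely, for all $c\ne y$,
\[
x^T\Phi_cx\ge(1+\gamma)\,x^T\Phi_yx
\qquad\text{and}\qquad x^T\Phi_cx\ge\|x\|^2/\kappa .
\]
\end{definition}

The first inequality is unaffected by affine changes of coordinates. The second only fixes the range of scales. For example, suppose that the unit margin condition $x^T\Phi_cx\ge1+x^T\Phi_yx$ of~\cite{SS,PR} holds, and that $x^T\Phi_yx\le\rho$ with $\rho\ge1$. After normalizing the matrices, we may take $\gamma=1/\rho$ and $\kappa=\max_c\|\Phi_c\|\cdot\sup\|x\|^2$.

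It is convenient to work with single comparisons. Write $\ip{Y}{Z}=\tr(YZ)$ for symmetric matrices. A \emph{record} is a pair $(A,B)$ of positive semidefinite $N\times N$ matrices with $\tr(A+B)\le1$. We put
\[ X=A+B,\qquad D=B-A, \]
and call $(0,0)$ the \emph{null} record. A symmetric matrix $\Phi$ \emph{satisfies} a record if $\ip{\Phi}{D}>0$. A list of records is \emph{$(\gamma,\kappa)$-separable} if there is a matrix $0\preceq\Phi^*\preceq I$ such that every non-null record has
\begin{equation}\label{eq:sep}
\ip{\Phi^*}{D}\ge\gamma\ip{\Phi^*}{X}\qquad\text{and}\qquad\ip{\Phi^*}{X}\ge1/\kappa .
\end{equation}

We add dummy classes with $\Phi_c=2I$ until there are $2^H$ classes, where $H=\lceil\log_2C\rceil$, and set $N=2^H(d+1)$. An example $(x,y)$ and an opponent $c\ne y$ define the record
\begin{equation}\label{eq:record}
A=e_ye_y^T\otimes\frac{xx^T}{2\|x\|^2},\qquad B=e_ce_c^T\otimes\frac{xx^T}{2\|x\|^2}.
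\end{equation}
Under Definition~\ref{def:margin} these records are $(\gamma/3,4\kappa)$-separable, with $\Phi^*=\frac12\bigoplus_c\Phi_c$. Conversely, the diagonal blocks of any symmetric $N\times N$ matrix define a Gaussian classifier. Indeed, adding a common multiple of $I$ makes them positive definite without changing any comparison.

\section{Differentially Private Training Algorithm}

The main subroutine takes $n$ records and returns one matrix that satisfies most of the non-null ones. The learner combines several calls to it.

\subsection{Satisfying Most of the Comparisons}\label{sec:sub}

Let $L\ge c_0\log(2nN\kappa/(\gamma\delta))$ be an integer, where $c_0$ is a large absolute constant, and set
\begin{gather*}
\tau=\frac{\gamma^2}{L^{13}},\qquad \zeta=\frac1{50L},\qquad s=\frac{\gamma\tau}{8L},\qquad K=L\sqrt\tau,\\
T=\left\lceil\frac{4n\tau+3N}{K^2}\right\rceil,\qquad k=\left\lceil\frac{L^8}{\gamma^2}\right\rceil .
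\end{gather*}
Thus $L$ exceeds any absolute constant that we need, and $n$, $N$, $\kappa$, $1/\delta$ and $1/\tau$ are at most $e^{L/20}$. All constants in $O(\cdot)$ are absolute. We use a smoothed hinge loss $\phi$ and a smoothed indicator $\chi$ of positive margin,
\[
\phi(z)=2\tau\log\bigl(1+e^{1-z/s}\bigr)+\tau\log\bigl(1+e^{-L^2z/s}\bigr),\qquad
\chi(z)=\frac1{1+e^{1-z/s}} .
\]
Put $\beta=(L^2+2)\tau/s=O(L^3/\gamma)$ and $[z]_+=\max(z,0)$. Direct calculation gives
\begin{equation}\label{eq:phi}
\begin{gathered}
\phi(0)\le4\tau,\qquad \phi(z)\ge\frac{\tau L^2}{s}[-z]_+,\qquad
\frac{16L}{\gamma}(1-\chi)\le-\phi'\le\beta,\\
0\le\chi'\le\frac1{4s},\qquad (\chi')^2\le\frac{\phi''}{8\tau}.
\end{gathered}
\end{equation}

The subroutine keeps a ridge parameter $\mu>0$ and secret weights $\omega_j\in[0,1]$. These define a scatter matrix, leverages, and slightly discounted leverages,
\[
P=\mu I+\sum_j\omega_jX_j,\qquad h_j=\omega_j\ip{P^{-1}}{X_j},\qquad u_j=\omega_j^{1/(2L)}h_j .
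\]
Under a matrix $\Phi\succeq0$, record $j$ has \emph{margin} $z_j=\omega_j\ip{\Phi}{D_j}$ and \emph{size} $r_j=(\omega_j\ip{\Phi}{X_j})^{1/2}$. The training objective is the convex function
\begin{equation}\label{eq:J}
J(\Phi)=\sum_j\phi(z_j)+\tr g\bigl(P^{1/2}\Phi P^{1/2}\bigr),\qquad g(t)=t\log t-t .
\end{equation}

A \emph{test with score $a$} is a coin that \emph{fires} with probability $e^a/(1+e^a)$. Tests of records with weight zero are skipped. The procedure \textsc{Relax} makes $50nL^2+1$ \emph{sweeps}. A sweep tests $j=1,\dots,n$ in turn with the current score $(L/\zeta)(u_j/\tau-1)$. If the test fires, it \emph{shrinks} record $j$ by setting $\omega_j\leftarrow e^{-\zeta}\omega_j$.

The subroutine is as follows. Every call to \textsc{Relax} is made regardless of the preceding test.
\begin{enumerate}
\item Set $\omega_j=1$, $R_j=0$, $\bar\Phi=0$ and $\mu=e^{L/2}$. Repeat $50L^2$ times: set $\mu\leftarrow e^{-\zeta}\mu$ and call \textsc{Relax}. This ends with $\mu=e^{-L/2}$.
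\item Run $L$ \emph{phases}, each with two parts.
\begin{enumerate}
\item Repeat the following \emph{step} $T$ times. Compute the minimizer $\Phi$ of $J$, with its margins $z_j$ and sizes $r_j$. Add $\Phi/T$ to $\bar\Phi$ and $r_j^2/T$ to each $R_j^2$. Then, for $j=1,\dots,n$: test $j$ with score $L(R_j/K-2)$, \emph{delete} it ($\omega_j\leftarrow0$) if the test fires, and call \textsc{Relax}.
\item Let $\bar\chi_j$ be the average of $\chi(z_j)$ over the $T$ steps of this phase. For $j=1,\dots,n$: test $j$ with score $8L(\bar\chi_j-5/8)$, \emph{halve} $\omega_j$ if the test fires, and call \textsc{Relax}.
\end{enumerate}
\item With the final $P$, draw independent vectors $v_1,\dots,v_k\sim\mathcal N(0,\bar\Phi+P^{-1})$ and $v'_1,\dots,v'_k\sim\mathcal N(0,P^{-1})$. Output
\[ \hat\Phi=\frac1k\sum_{l=1}^k\bigl(v_lv_l^T-v'_lv_l'^T\bigr). \]
\end{enumerate}

Shrinking keeps every leverage small. Deletion bounds the account $R_j$, which measures the total influence of record $j$. Halving shifts attention to the records that are not yet satisfied. Note that $P$ only decreases in the semidefinite order, and that $e^{-L/2}I\preceq P\preceq2e^{L/2}I$.

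We analyze exact minimizers, although approximate ones suffice. The minimizer lies in $\{\Phi\succeq0:\tr(P\Phi)\le e^L\}$ by the proof of Lemma~\ref{lem:min}, and $J$ is $e^{-O(L)}$-strongly convex there. The ellipsoid method therefore finds it to any precision $e^{-O(L)}$ in polynomial time. The weights depend only on the outcomes of tests, so numerical errors do not compound. A sufficiently high precision of this form changes the joint law of the tests and the output by at most $e^{-L}$ in total variation, which is within the slack of our proofs. The running time is polynomial in $n$, $N$, $L$ and $1/\gamma$.

\subsection{The Multi-class Learner}\label{sec:learner}

We combine the filter tree of Beygelzimer, \emph{et al.}~\cite{BLR} with Freund's boosting by majority~\cite{Fre}. An instance $x$ is classified by a knockout tournament with $H$ rounds on a fixed binary tree of classes. Each round has $M=\lceil8\log(2H/\alpha)\rceil$ matrices. In a match, each matrix votes for the class whose diagonal block gives $x$ the strictly smaller value. The class with more votes wins, and ties are broken by index.

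The rounds are trained in order. In a given round, the \emph{opponent} of an example $(x,y)$ is the class that $y$ would meet if it reached that round. The opponent is determined by the example and the earlier rounds, and it defines a record by~\eqref{eq:record}. Let
\[ f_l(v)=\Pr\bigl[v+\mathrm{Bin}(M-l,3/4)\le M/2\bigr]. \]
The $l$th matrix of the round is trained on a fresh batch of $n$ examples. If a record is satisfied by $v$ of the first $l-1$ matrices of the round, we put $w_l=f_l(v)-f_l(v+1)\in[0,1]$. We keep the record with probability $\epsilon w_l/4$ and otherwise replace it by the null record. We then run the subroutine with parameters $(\gamma/3,4\kappa)$. The batch size is
\[
n=\left\lceil\frac{8m_0}{\epsilon\alpha'}\right\rceil,\qquad\text{where}\quad m_0=\frac{NL^{16}}{\gamma^2},\quad\alpha'=\frac{\alpha}{2HM}.
\]
Taking $L$ to be a large multiple of $\log(Cd\kappa/(\gamma\alpha\epsilon\delta))$ meets the requirement of Section~\ref{sec:sub}.

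\section{Theoretical Analysis}

Throughout, $C\ge2$ and $\alpha,\epsilon,\delta\in(0,1]$. A \emph{history} is a list of the outcomes of the tests made so far. It determines $\mu$ and the weights, and hence, for a given input, all scores and minimizers so far. A history is \emph{regular} for that input if every test that fired had score at least $-L$ and every other test had score at most $L$. There are $O(n^3L^4T)\le e^{L/3}$ tests, so a run is regular except with probability $e^{-2L/3}$. Lemma~\ref{lem:regular} in the appendix shows that, along a regular history,
\begin{equation}\label{eq:inv}
h_j\le4\tau\quad\text{and}\quad R_j^2\le10K^2\qquad\text{for all $j$ at all times.}
\end{equation}

\subsection{Proof of Differential Privacy}

We show that a record remains protected even if the outcomes of all tests of the other records are revealed. Although these tests are numerous, only those that fire contribute to the privacy loss.

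\begin{theorem}\label{thm:priv}
The learner of Section~\ref{sec:learner} is $(\epsilon,\delta)$-differentially private.
\end{theorem}

\begin{proof}
Let $S_1$ be any input of the subroutine, and let $S_0$ be obtained by making a non-null record $i$ null. We first prove that the output laws $\mathcal Q_1,\mathcal Q_0$ satisfy
\begin{equation}\label{eq:subdp}
\mathcal Q_b(O)\le e\,\mathcal Q_{1-b}(O)+\delta\qquad\text{for $b=0,1$ and all events $O$.}
\end{equation}

On $S_0$, the weight $\omega_i$ affects neither the other tests nor the output. We may therefore modify this run so that record $i$ is tested with the score it would have on $S_1$ after the same history. This does not change $\mathcal Q_0$, and the tests of $i$ now contribute nothing to the likelihood ratio. In both runs, ``regular'' will mean regular for $S_1$. For a test of $j\ne i$, let $\Delta$ be the difference between its scores on the two inputs. We claim that after any regular history,
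\begin{equation}\label{eq:claim}
\Delta^2=O(L^{-3})\ \text{ for the next test},\qquad
V:=\sum_{\text{tests that fired}}\Delta^2=O(L^{-3}).
\end{equation}

\emph{Shrinking tests.} Let $\pi_j=\omega_i\omega_j\tr(P^{-1}X_iP^{-1}X_j)$, computed on $S_1$. Then $\pi_j\le h_ih_j\le16\tau^2$. As $h_i\le1/2$,
\[ 0\preceq(P-\omega_iX_i)^{-1}-P^{-1}\preceq2\omega_iP^{-1}X_iP^{-1}, \]
so $|\Delta|\le100L^2\pi_j/\tau=O(L^2\tau)$. Shrinking $j$ increases $P^{-1}$ by at least $(\zeta/2)\omega_jP^{-1}X_jP^{-1}$. It therefore multiplies $\ip{P^{-1}}{X_i}$ by at least $1+\zeta\pi_j/(8\tau)$. The quantity $\ip{P^{-1}}{X_i}$ never decreases, and it grows by a total factor of at most $2e^L$. Hence the sum of $\pi_j$ over all shrinkings is $O(L^2\tau)$, and these tests contribute $O(L^6\tau)=O(L^{-7})$ to $V$.

\emph{Deletion tests.} Index the steps so far by $t$, and let $\eta_t=20\beta\sqrt\tau\,r_i(t)$, computed on $S_1$. By~\eqref{eq:inv},
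\begin{equation}\label{eq:Gamma}
\Gamma^2:=\frac1T\sum_t\eta_t^2=400\beta^2\tau R_i^2=O\bigl(L^8\tau^2/\gamma^2\bigr)=O(L^{-5}\tau).
\end{equation}
Let superscripts denote the input. Integrating Lemma~\ref{lem:sens}(b) gives $\sum_{j\ne i}(r_j^1(t)-r_j^0(t))^2\le\eta_t^2$. The account $R_j$ is a Euclidean norm of the past sizes. By the triangle inequality, at the present time and at every earlier time,
\[ (R_j^1-R_j^0)^2\le\frac1T\sum_t\bigl(r_j^1(t)-r_j^0(t)\bigr)^2 . \]
The right sides sum to at most $\Gamma^2$ over $j\ne i$, and each record is deleted at most once. Thus a single $\Delta^2$ and the contribution to $V$ are both at most $(L/K)^2\Gamma^2=O(L^{-5})$, whenever the deletions occur.

\emph{Halving tests.} By Lemma~\ref{lem:sens}(c) and Jensen's inequality, the sum of $(\bar\chi_j^1-\bar\chi_j^0)^2$ over all $j\ne i$ and all phases is at most $\Gamma^2/(8\tau)$. The sum of $\Delta^2$ over all halving tests is therefore at most $8L^2\Gamma^2/\tau=O(L^{-3})$. This proves~\eqref{eq:claim}.

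\emph{The released vectors.} Fix a complete regular history. Interpolate between the inputs with a parameter $\theta\in[0,1]$ as in Lemma~\ref{lem:sens}, and let a dot denote $d/d\theta$. At a given $\theta$, let $\Phi_t,P_t$ be the matrices of step $t$, let $P$ be the final scatter matrix, and put $\Sigma=\bar\Phi+P^{-1}$. Since $P_t\succeq P$, Lemma~\ref{lem:sens}(a) and the Cauchy--Schwarz inequality give, for every symmetric $Y$,
\begin{equation}\label{eq:release}
|\ip{\dot{\bar\Phi}}{Y}|\le\frac1T\sum_t\eta_t\sqrt{\tr(\Phi_tYP_t^{-1}Y)}
\le\Gamma\sqrt{\tr(\bar\Phi YP^{-1}Y)} .
\end{equation}
The last trace is at most $\tr(\Sigma Y\Sigma Y)$, so $\|\Sigma^{-1/2}\dot{\bar\Phi}\Sigma^{-1/2}\|_F\le\Gamma$. The derivative of $P^{-1}$ is $-\omega_iP^{-1}X_iP^{-1}$. Its Frobenius norm relative to $P^{-1}$, and so also relative to $\Sigma$, is at most $5\tau$. Lemma~\ref{lem:mgf}(b) thus applies to both covariances with $\nu=\Gamma+5\tau$. The $L$th moment of the likelihood ratio of the $2k$ vectors is at most $\exp(8kL^2\nu^2)=\exp(O(L^{-8}))$.

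\emph{Combining the losses.} Fix $b$ and consider the run on $S_b$. Let $Z$ be the log likelihood ratio, against the other run, of everything drawn so far. By~\eqref{eq:claim} and Lemma~\ref{lem:mgf}(a), the process
\[ \mathbf 1[\text{the history is regular}]\cdot\exp(LZ-4L^2V) \]
is a supermartingale during the tests. On regular histories $4L^2V=O(1/L)$. After including the released vectors, we obtain $\mE[\mathbf 1[\text{regular}]\,e^{LZ}]\le e$. Also, since $|\Delta|\le1$, each test ends regularity with probability at most $e^{1-L}$ in either run. Hence
\[ \Pr[Z>1]\le e^{1-L}+e^{1-2L/3}\le\delta/2, \]
which implies~\eqref{eq:subdp}.

\emph{The learner.} Each example belongs to one batch, and later batches depend on it only through the output of that batch. Condition on the earlier outputs and on the other records of the batch. The output law is then $(1-q')\mathcal Q_0+q'\mathcal Q_1$ for some $q'\le q:=\epsilon/4$. By~\eqref{eq:subdp}, it gives $O$ a probability between $(1-q)\mathcal Q_0(O)$ and $(1+2q)\mathcal Q_0(O)+q\delta$. The law $\mathcal Q_0$ does not depend on the example, and $(1+2q)/(1-q)\le e^{\epsilon}$. \qed
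\end{proof}

\subsection{Analysis of Classification Error}

We first bound the training error. The optimality condition for~\eqref{eq:J} is a matrix inequality, so it can be paired with $\Phi^*$ however badly that matrix is conditioned. This gives geometric progress in every phase.

\begin{theorem}\label{thm:emp}
Suppose that the input of the subroutine is $(\gamma,\kappa)$-separable and has $m$ non-null records. With probability at least $1-e^{-L/2}$, the output $\hat\Phi$ satisfies all but
\[ O\left(\frac mL+\frac{NL^2}{\tau}\right)=O\left(\frac mL+\frac{NL^{15}}{\gamma^2}\right) \]
of them.
\end{theorem}

\begin{proof}
Assume that the history is regular. Let $\xi_j=\ip{\Phi^*}{X_j}$. Let $U$ and $U'$ be the values of $\sum_j\omega_j\xi_j$ at the start and at the end of a phase. Pairing~\eqref{eq:kkt} of Lemma~\ref{lem:min} with $\Phi^*$ and using~\eqref{eq:sep} and~\eqref{eq:phi}, we find that in every step of the phase,
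\[ 16L\sum_j(1-\chi(z_j))\,\omega_j\xi_j\le L\ip{\Phi^*}{P}\le L(U+\mu N). \]
We lower each weight on the left to its value at the end of the phase and average over the steps. A surviving record that is not halved has $\bar\chi_j\le3/4$. Such records therefore contribute at most $(U+\mu N)/4$ to $U'$. The halved records contribute at most $U/2$. Thus $U'\le\frac34U+\frac14\mu N$, and after $L$ phases
\[ \sum_j\omega_j\xi_j\le(3/4)^Ln+\mu N<1/\kappa . \]
It follows that every non-null record ends with weight less than one.

Call a non-null record \emph{good} if it is never shrunk or deleted and $\frac1T\sum_t[-z_j(t)]_+\le s/20$, where $t$ ranges over all $LT$ steps. We count the other records, writing $E=4m\tau+3N$. By Lemma~\ref{lem:regular}, $O(NL^2/\tau)$ records are shrunk. A deleted record has $R_j\ge K$, and $\sum_jR_j^2\le LE$ by~\eqref{eq:energy}. So at most $E/(L\tau)$ records are deleted. By~\eqref{eq:phi} and~\eqref{eq:energy}, $\sum_j[-z_j(t)]_+\le Es/(\tau L^2)$ in each step. So at most $20E/(L\tau)$ records fail the last condition. Together these counts are within the stated bound.

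Now let $j$ be good, with final weight $\omega$. Since $\omega<1$, it was halved at least once. In the phase of its last halving, its weight was $2\omega$ and $\bar\chi_j\ge1/2$. As $\chi(z)\le0.27+[z]_+/(4s)$, the average of $[z_j]_+$ over that phase is at least $0.9s$. Weights never increase, so
\begin{equation}\label{eq:good}
\omega\ip{\bar\Phi}{D_j}=\frac1T\sum_t\frac{\omega}{\omega_j(t)}z_j(t)\ge0.45s-0.05s=0.4s .
\end{equation}
By~\eqref{eq:inv}, we also have $\omega\ip{\bar\Phi}{X_j}\le R_j^2\le10K^2$ and $\omega\ip{P^{-1}}{X_j}\le4\tau$.

If $Y\succeq0$ and $v_1,\dots,v_k\sim\mathcal N(0,\Sigma)$ are independent, then $\frac1k\sum_lv_l^TYv_l$ is within a factor $1\pm4\sqrt{L/k}$ of $\ip{\Sigma}{Y}$, except with probability $2e^{-L}$~\cite[Lemma~1]{LM}. We apply this to every $A_j$ and $B_j$ and to both covariances. For each good record,
\[ \omega\,|\ip{\hat\Phi-\bar\Phi}{D_j}|\le4\sqrt{L/k}\,(10K^2+8\tau)=O\bigl(s/\sqrt L\bigr). \]
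By~\eqref{eq:good}, $\hat\Phi$ satisfies every good record. The total failure probability is at most $e^{-2L/3}+8ne^{-L}\le e^{-L/2}$. \qed
\end{proof}

The output has low rank, so it generalizes from a sample of this size. This leads to our main result.

\begin{theorem}\label{thm:main}
The learner of Section~\ref{sec:learner} is $(\epsilon,\delta)$-differentially private. It uses
\[ \frac{Cd}{\gamma^2\alpha\epsilon}\cdot\operatorname{polylog}\left(\frac{Cd\kappa}{\gamma\alpha\epsilon\delta}\right) \]
examples and runs in time polynomial in this number. On every distribution with margin $(\gamma,\kappa)$, its classification error is at most $\alpha$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Privacy is Theorem~\ref{thm:priv}, and the number of examples is $HMn$.

Consider the $l$th call of a round, conditioned on all earlier calls, and suppose that $\mE w_l\ge\alpha'$. By the Chernoff bound, at least $m_0$ records are kept, except with probability $e^{-m_0/4}$. They are independent samples from the record distribution reweighted by $w_l$. By Theorem~\ref{thm:emp}, the output fails on an $O(1/L)$ fraction of them.

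Whether $\hat\Phi$ satisfies a given record is decided by one quadratic inequality in the $2kN$ coordinates of the released vectors. Such a class has VC dimension $O(kN)$~\cite{GJ}. By uniform convergence, except with probability $e^{-L}$, the true failure rate exceeds the empirical one by at most $O(\sqrt{(kN+L)/m_0})=O(L^{-4})$. The failure rate under the reweighted distribution is therefore $O(1/L)\le1/4$. By a union bound, this holds for all calls with $\mE w_l\ge\alpha'$ with probability at least $1-\delta$.

For a fresh record, let $\sigma_l$ be the number of the first $l$ matrices of the round that satisfy it. Since $f_{l-1}(v)=\frac34f_l(v+1)+\frac14f_l(v)$,
\[ f_l(\sigma_l)-f_{l-1}(\sigma_{l-1})=w_l\left(\mathbf 1[\text{matrix $l$ fails}]-\tfrac14\right). \]
The expectation of the right side is at most $0$ if $\mE w_l\ge\alpha'$, and at most $\alpha'$ otherwise. Hoeffding's inequality gives $f_0(0)\le e^{-M/8}$, so
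\[ \Pr[\sigma_M\le M/2]=\mE f_M(\sigma_M)\le e^{-M/8}+M\alpha'\le\alpha/H . \]
If $\sigma_M>M/2$ in all $H$ rounds, then the correct class wins the tournament. \qed
\end{proof}

\begin{remark}
For two classes, a single call with $w_l\equiv1$ and $L$ at least a large multiple of $1/\alpha$ already has error $\alpha$. This yields one Gaussian classifier from $\tilde O(d/(\gamma^2\epsilon))\cdot\operatorname{poly}(1/\alpha)$ examples.
\end{remark}

\begin{remark}
Some applications, such as learning a Mahalanobis metric from comparisons of distances, require $\hat\Phi\succeq0$. For these, take $\tau=\gamma^{5/2}L^{-13}$ and $\rho=\gamma/(320L)$, and output $\frac1k\sum_lv_lv_l^T$ with $v_l\sim\mathcal N(0,\bar\Phi+\rho P^{-1})$. The added term changes~\eqref{eq:good} by at most $4\tau\rho=s/10$. By~\eqref{eq:release}, we may take $\nu=\Gamma/\sqrt\rho+5\tau$, and~\eqref{eq:Gamma} gives $kL^2\nu^2=O(L^{-7})$. The other estimates remain valid for the smaller $\tau$. Thus~\eqref{eq:subdp} still holds, and all but $O(m/L+NL^{15}/\gamma^{5/2})$ records are satisfied.
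\end{remark}

Finally, we show that no private learner does substantially better, whatever its running time and the form of its output.

\begin{theorem}\label{thm:lower}
Let $d\ge5$, $\alpha\le1/16$ and $\delta\le\epsilon$, and let $\kappa$ be at least a large constant times $C^4$. Suppose that an $(\epsilon,\delta)$-differentially private learner has error at most $\alpha$, with probability at least $9/10$, on every distribution with margin $(\gamma,\kappa)$. Then it uses
\[ \Omega\left(\frac{Cd\,\min(d,\gamma^{-2})}{\alpha\epsilon}\right) \]
examples.
\end{theorem}

\begin{proof}
For an absolute constant $c_1$, at least half of all $q\times q$ sign matrices have operator norm at most $c_1\sqrt q$~\cite[Theorem~4.4.5]{Ver}. Take
\[ q=\max\bigl\{1,\min\{\lfloor(d-1)/2\rfloor,\lfloor(c_1\gamma)^{-2}\rfloor\}\bigr\}. \]
There is a set of at least $q^2/3$ positions on which the sign matrices of norm at most $1/\gamma$ realize every sign pattern. This follows from the Sauer--Shelah lemma for $q\ge2$ and is clear for $q=1$.

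Before the unit coordinate is appended, write instances as $(u,t)\in\mR^{d-1}\times\mR$. For $l=1,\dots,\lfloor C/2\rfloor$, let $G_l$ be a block diagonal matrix, padded with zeros, with $\lfloor(d-1)/(2q)\rfloor$ blocks $\left(\begin{smallmatrix}0&F\\F^T&0\end{smallmatrix}\right)$. Each $F$ is a freely chosen sign matrix of norm at most $1/\gamma$. We give the two classes $(l,\pm)$ the nonnegative quadratic functions
\[ u^T\left(I\mp\tfrac\gamma2G_l\right)u+2(t-l)^2 . \]
If $C$ is odd, the remaining class gets the constant function $2$.

To each shattered position $(a,b)$ of each block of $G_l$ we associate the instance $((e_a+e_b)/\sqrt2,\,l)$. Its value is $1-\gamma/2$ for the class $(l,(G_l)_{ab})$ and at least $1+\gamma/2$ for every other class. The class matrices have norm $O(C^2)$ and the instances have squared norm $O(C^2)$, so Definition~\ref{def:margin} holds. We obtain at least two instances, and $\Omega(Cdq)$ in all, whose labels can be chosen independently from two options each.

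Fix the label of one instance and give it probability $1-16\alpha$. Give each of the other $W=\Omega(Cdq)$ instances probability $16\alpha/W$ and one of its two labels uniformly at random. By assumption, the learner misclassifies an expected fraction of at most $1/16+1/10<1/4$ of these $W$ instances.

Suppose that it uses $n$ examples. One substitution changes its output law by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation. Switching the label of one instance substitutes $16\alpha n/W$ examples on average, so it changes the output law by at most $48\alpha\epsilon n/W$. If this were at most $1/2$, each of the $W$ instances would be misclassified with probability at least $1/4$. Hence $n>W/(96\alpha\epsilon)$. \qed
\end{proof}

For $\gamma\ge d^{-1/2}$, the two bounds agree in $C$, $d$, $\gamma$, $\alpha$ and $\epsilon$ up to logarithmic factors. For smaller $\gamma$ our upper bound is not tight. In that range the lower bound already equals the number of parameters times $1/(\alpha\epsilon)$, so the margin offers no saving.

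\section{Conclusion}

We have determined, up to logarithmic factors, how much data is needed to learn multi-class Gaussian classifiers privately under a large relative margin, and we have shown that a polynomial time algorithm attains this amount. The bound is linear in the dimension and depends only polylogarithmically on the conditioning. It confirms the expectation of Pathak and Raj that a large margin greatly lowers the cost of privacy.

We have not optimized the logarithmic factors, and they are too large for practical use. Two further questions remain. One is whether a single Gaussian classifier, in place of a vote, can be learned efficiently at the optimal rate for all $C$ and $\alpha$. The other is whether the method extends to data that violates the margin and to classes modeled by mixtures of Gaussians.

\section*{Appendix}

\begin{lemma}\label{lem:min}
The objective $J$ has a unique minimizer $\Phi$ over the positive semidefinite matrices, and $\Phi$ is positive definite. If there are $m$ non-null records, then
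\begin{gather}
\sum_{j\ \mathrm{non\text{-}null}}\phi(z_j)+\sum_jr_j^2\le4m\tau+3N,\label{eq:energy}\\
-\sum_j\phi'(z_j)\,\omega_jD_j=P\log(\Phi P)\preceq LP.\label{eq:kkt}
\end{gather}
\end{lemma}

\begin{proof}
The objective is continuous, strictly convex and coercive. As $g'(0^+)=-\infty$, adding a small multiple of $P^{-1}$ to a singular matrix decreases $J$. The minimizer is therefore positive definite. From $J(\Phi)\le J(0)$ and $g(t)\ge t-e$, we get
\[ \sum_{j\ \mathrm{non\text{-}null}}\phi(z_j)+\tr(P\Phi)\le m\phi(0)+eN . \]
Since $\sum_jr_j^2\le\tr(P\Phi)$, this gives~\eqref{eq:energy}. It also gives $\tr(P\Phi)\le e^L$. The gradient of the regularizer is $P^{1/2}\log(P^{1/2}\Phi P^{1/2})P^{1/2}=P\log(\Phi P)$, which is thus at most $LP$. Setting the gradient of $J$ to zero gives~\eqref{eq:kkt}. \qed
\end{proof}

\begin{lemma}\label{lem:regular}
On any input, the bounds~\eqref{eq:inv} hold along every regular history, and there are $O(NL^2/\tau)$ shrinkings.
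\end{lemma}

\begin{proof}
A record that survives a deletion test has $R_j\le3K$. By~\eqref{eq:energy} and the choice of $T$, the next step adds at most $K^2$ to $R_j^2$. After deletion, $R_j$ is constant. Hence $R_j^2\le10K^2$.

A record is shrunk only if $u_j\ge(1-\zeta)\tau\ge e^{-2\zeta}\tau$. As $u_j\le\omega_j/\mu$, its weight just afterwards is at least $\tau\mu/4\ge e^{-L}$. Thus each record is shrunk at most $L/\zeta=50L^2$ times, and every call to \textsc{Relax} contains a \emph{quiet} sweep, in which no test fires. A record is halved at most $L$ times, so all nonzero weights are at least $e^{-2L}$. It follows that $u_j\le h_j\le e\,u_j$.

Call a reduction of $\mu$, a deletion or a halving a \emph{disturbance}. At any time, take as reference the state at the most recent completed quiet sweep, or the initial state if there is none. In the reference state $u_j\le e^\zeta\tau$, and hence $h_j\le4\tau$, for all $j$. At most one disturbance has occurred since then, because any two are separated by a whole call to \textsc{Relax}. Applied alone to the reference matrix $P^0$, this disturbance would leave a matrix at least $\min(e^{-\zeta},1-4\tau)P^0=e^{-\zeta}P^0$.

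Let $a_j$ be $\zeta$ times the number of shrinkings of $j$ since the reference state, and let $a=\max_ja_j$. All updates are multiplicative, so $P\succeq e^{-a-\zeta}P^0$. Therefore
\[ u_j\le\tau\exp\left(2\zeta+a-\left(1+\tfrac1{2L}\right)a_j\right). \]
The maximum $a$ increases only when a record with $a_j=a$ is shrunk. This requires $-2\zeta\le2\zeta-a/(2L)$, that is, $a\le8\zeta L$. Hence $a\le8\zeta L+\zeta$ at all times, and $h_j\le\tau\exp(1+8\zeta L+3\zeta)\le4\tau$.

Finally, a shrinking decreases $\log\det P$ by at least $(1-e^{-\zeta})h_j\ge\zeta\tau/4$, and the total decrease is at most $2NL$. \qed
\end{proof}

\begin{lemma}\label{lem:sens}
Fix $\mu$ and weights with $h_i\le4\tau$, and put $\eta=20\beta\sqrt\tau\,r_i$, where $r_i$ is evaluated at the minimizer of $J$. For $\theta\in[0,1]$, let $P_\theta=P-(1-\theta)\omega_iX_i$. Let $\Phi_\theta$ minimize~\eqref{eq:J} with $P$ replaced by $P_\theta$ and $\phi(z_i)$ replaced by $\theta\phi(z_i)$. Along this path:
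\begin{enumerate}
\item[(a)] $|\ip{\dot\Phi_\theta}{Y}|\le\eta\sqrt{\tr(\Phi_\theta YP_\theta^{-1}Y)}$ for every symmetric $Y$;
\item[(b)] $\sum_{j\ne i}\dot r_j^2\le\eta^2$;
\item[(c)] $\sum_{j\ne i}\bigl(\frac{d}{d\theta}\chi(z_j)\bigr)^2\le\eta^2/(8\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta_i=\theta$ and $\theta_j=1$ for $j\ne i$. As in Lemma~\ref{lem:min}, $\Phi_\theta$ is positive definite and
\begin{equation}\label{eq:stat}
\sum_j\theta_j\phi'(z_j)\,\omega_jD_j+P_\theta\log(\Phi_\theta P_\theta)=0 .
\end{equation}
The Hessian of the objective is positive definite, so $\Phi_\theta$ is smooth in $\theta$. Equation~\eqref{eq:stat} and the three claims are invariant under linear changes of coordinates. At the value of $\theta$ under consideration, we may thus assume that $P_\theta=I$ and $\Phi=\Phi_\theta=\operatorname{diag}(\lambda_p)$. The matrix $E_i=\omega_iX_i=\dot P_\theta$ then has trace at most $4\tau/(1-4\tau)\le5\tau$. Since $-X_j\preceq D_j\preceq X_j$ and $|\phi'|\le\beta$, Equation~\eqref{eq:stat} gives $|\log\lambda_p|\le\beta$.

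Define, by continuity when $\lambda_p=\lambda_q$,
\[
\Lambda_{pq}=\frac{\lambda_p-\lambda_q}{\log\lambda_p-\log\lambda_q},\qquad
G_{pq}=\frac{\lambda_p\log\lambda_p-\lambda_q\log\lambda_q}{\lambda_p-\lambda_q}.
\]
Then $0<\Lambda_{pq}\le(\lambda_p+\lambda_q)/2$, and $|G_{pq}|\le\beta+1$ by the mean value theorem. The derivative of the matrix logarithm at $\Phi$ divides entry $(p,q)$ by $\Lambda_{pq}$. Hence the derivative of $P_\theta\log(\Phi_\theta P_\theta)$ has entries
\[
(E_i)_{pq}\log\lambda_q+\frac{\dot\Phi_{pq}+\lambda_p(E_i)_{pq}}{\Lambda_{pq}}
=\frac{\dot\Phi_{pq}}{\Lambda_{pq}}+G_{pq}(E_i)_{pq}.
\]
Let $F=\phi'(z_i)\omega_iD_i+G\circ E_i$, where $\circ$ is the entrywise product. For symmetric $Y$, put
\[ \|Y\|_\Lambda^2=\sum_{p,q}\Lambda_{pq}Y_{pq}^2\le\tr(\Phi Y^2), \]
and let $v^2=\sum_{p,q}\dot\Phi_{pq}^2/\Lambda_{pq}$, so that $|\ip{\dot\Phi}{Y}|\le v\|Y\|_\Lambda$. Differentiating~\eqref{eq:stat} and pairing with $\dot\Phi$ gives
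\begin{equation}\label{eq:pair}
\sum_j\theta_j\phi''(z_j)\dot z_j^2+v^2=-\ip{\dot\Phi}{F}\le v\|F\|_\Lambda .
\end{equation}

If $0\preceq Y\preceq E_i$, then $\|Y\|_\Lambda^2\le\|Y\|\tr(\Phi Y)\le5\tau\,r_i(\theta)^2$. We apply this to $\omega_iA_i$, $\omega_iB_i$ and $E_i$, and obtain
\[ v\le\|F\|_\Lambda\le(3\beta+1)\sqrt{5\tau}\,r_i(\theta)\le10\beta\sqrt\tau\,r_i(\theta). \]
In particular, $|\frac{d}{d\theta}r_i(\theta)^2|=|\ip{\dot\Phi}{E_i}|\le23\beta\tau\,r_i(\theta)^2$. As $\beta\tau=O(L^{-10})$, it follows that $r_i(\theta)\le2r_i(1)$. Thus $v\le\|F\|_\Lambda\le\eta$, which proves (a). By~\eqref{eq:pair}, we also have $\sum_{j\ne i}\phi''(z_j)\dot z_j^2\le\eta^2$, and (c) follows from~\eqref{eq:phi}.

For (b), let $y_j=\dot r_j/r_j$, with $y_j=0$ if $\omega_jX_j=0$, and put $Y=\sum_{j\ne i}y_j\omega_jX_j$. The block matrix
\[ \begin{pmatrix}\sum_{j\ne i}y_j^2\omega_jX_j&\;Y\\ Y&\;P_\theta\end{pmatrix} \]
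is a sum of positive semidefinite matrices, so $YP_\theta^{-1}Y\preceq\sum_{j\ne i}y_j^2\omega_jX_j$. Part (a) now gives
\[ 2\sum_{j\ne i}\dot r_j^2=\ip{\dot\Phi}{Y}\le\eta\Bigl(\sum_{j\ne i}\dot r_j^2\Bigr)^{1/2}, \]
which proves (b). \qed
\end{proof}

\begin{lemma}\label{lem:mgf}
\begin{enumerate}
\item[(a)] Let $b\in\{0,1\}$ indicate whether a test with score $a$ fires. Let $Z$ be the log likelihood ratio of $b$ against a test with score $a-\Delta$. If $L|\Delta|\le1/8$, then $\mE\exp(LZ-4L^2\Delta^2b)\le1$.
\item[(b)] Let $\Sigma_\theta$, $0\le\theta\le1$, be a smooth path of positive definite matrices with $\|\Sigma_\theta^{-1/2}\dot\Sigma_\theta\Sigma_\theta^{-1/2}\|_F\le\nu\le1/(4L)$. Let $Z$ be the log likelihood ratio of a sample from either of $\mathcal N(0,\Sigma_0)$ and $\mathcal N(0,\Sigma_1)$ against the other. Then $\mE e^{LZ}\le\exp(4L^2\nu^2)$.
\end{enumerate}
\end{lemma}

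\begin{proof}
(a) Let $p=\mE b$ and $\psi(t)=\log\mE e^{tb}$. For $|t|\le1$, we have $\psi(t)\le p(e^t-1)\le p(t+t^2)$. Also $Z=b\Delta+\psi(-\Delta)$. The logarithm of the expectation is therefore
\[ \psi(L\Delta-4L^2\Delta^2)+L\psi(-\Delta)\le p\left(-4L^2\Delta^2+\tfrac94L^2\Delta^2+L\Delta^2\right)\le0 . \]

(b) By symmetry, assume that the sample has covariance $\Sigma_1$. The hypothesis gives $\Sigma_\theta\preceq e^\nu\Sigma_0$. Integrating, we see that $F=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I$ has $\|F\|_F\le\nu e^\nu\le2\nu$. If $\lambda_p$ are the eigenvalues of $F$, a Gaussian integral gives
\[ \mE e^{LZ}=\prod_p(1+\lambda_p)^{-L/2}(1-L\lambda_p)^{-1/2}\le\exp\Bigl(L^2\sum_p\lambda_p^2\Bigr), \]
where we used $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$. \qed
\end{proof}

\end{document}
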